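# THE GENERALIZED PROXIMAL ITERATIVELY REWEIGHTED ℓ₁ ALGORITHM AT THE BOUNDARY OF ITS METRIC CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized proximal iteratively reweighted ℓ₁ algorithm converges on definable problems when its metric $\bar L$ and the co-coerciveness matrix $L$ satisfy $2\bar L\succ L$. We study the closed condition $2\bar L\succeq L$, for smooth, concave, strictly increasing outer penalties. Every bounded sequence of iterates is asymptotically two-periodic, and its midpoints approach the critical set. For almost every linear perturbation of the objective, the even and odd subsequences of every bounded sequence converge. Definability cannot replace this genericity. We construct a log-sum problem in $\mathbb R^6$ for which, on an open set of initial points, the objective decreases to its minimum and the steps vanish, but the iterates accumulate on a whole circle. The same sequences are generated by gradient descent with step $2/l$ on a rational function with globally $l$-Lipschitz gradient.

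## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}F(x):=f_1(x)+f_2(x)+h(g(x)) \tag{1.1}$$

under the following standing assumptions.

- $f_1$ is differentiable, and both $f_1$ and $\frac12\|x\|_L^2-f_1$ are convex for a symmetric matrix $L\succeq0$. For $L\succ0$, this is equivalent to co-coerciveness of $\nabla f_1$ with $L$ [4, Theorem 18.15].
- $f_2$ is proper, lower semicontinuous (l.s.c.) and convex, and each $g_i:\mathbb R^n\to\mathbb R$ is convex.
- $h:\mathbb R^m\to\mathbb R$ is concave, with a Lipschitz gradient and positive partial derivatives.

The logarithmic penalties qualify after an affine extension to negative arguments. Put $w(x)=\nabla h(g(x))$ and $G_w=f_2+\langle w,g\rangle$. Given a symmetric $\bar L\succ0$ and $x^0\in\operatorname{dom}f_2$, the algorithm GPL-IRL1 of Kang [10] is $x^{k+1}=T(x^k)$, where

$$T(x)=\arg\min_y\ \langle\nabla f_1(x),y\rangle+G_{w(x)}(y)+\tfrac12\|y-x\|_{\bar L}^2. \tag{1.2}$$

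Iterative reweighting was popularized in [6] and analyzed through the Kurdyka–Łojasiewicz (KL) property in [13]. Linearized and variable metric versions appear in [14, 16]. Kang proved that (1.2) converges for coercive definable $F$ if $2\bar L\succ L$. Concavity of $h$ is used there in the majorization step.

The experiment in [10] suggests a question. There $\bar L$ is the block-diagonal part of a singular two-block Hessian, shifted by $10^{-5}$ in one block. If $\bar L$ is exactly the block-diagonal part of a two-block matrix $L$, then $2\bar L-L$ is $L$ with its off-diagonal blocks negated. Hence $2\bar L\succeq L$ holds automatically, and it is not strict when $L$ is singular. The simplest metric that decouples two blocks therefore lies on the boundary of the known theory. *What does the algorithm do on this boundary?*

It may oscillate: $f_1(x)=x^2$ and $\bar L=1$ give $x^{k+1}=-x^k$. We prove the following for bounded sequences under $2\bar L\succeq L$.

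1. Asymptotically, $T$ reflects the segment $[x^k,x^{k+1}]$ about its midpoint. The best of the first $N$ midpoints has residual $O(N^{-1/2})$ (Theorem 3.1 and Corollary 3.2).
2. For almost every linear perturbation of $f_1$, the even and odd subsequences converge, without any KL assumption (Theorem 3.4).
3. For definable problems with a strongly concave penalty of norms, a kernel condition gives convergence of the whole sequence (Theorem 3.5).
4. In general, definability and vanishing steps together do not give convergence. Definability also does not improve the exponent $1/2$ in the first result (Theorem 4.1).

The convergence theorems of [1, 2] require sufficient decrease, which is lost on the boundary. For convex problems, relaxing the iteration restores convergence [3]. Here the problem is nonconvex and the iteration is unchanged. Period two is classical for symmetric threshold networks [9]. For gradient descent at a critical step, MacDonald and Vidal [11] prove local convergence near flat minima of least squares problems, under hypotheses that include a simple top Hessian eigenvalue. Our counterexample uses the self-stabilizing oscillator of Damian, Nichani and Lee [7]. In their setting the curvature repeatedly exceeds the stability threshold, whereas in ours it never does. To our knowledge, results 1, 2 and 4 are new.

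Section 2 collects preliminary facts, Section 3 proves the positive results, Section 4 gives the counterexample, and Section 5 concludes.

## 2. Mathematical Preliminary

The function $h\circ g-\langle w(x),g\rangle$ has zero strict derivative at $x$. Hence the limiting subdifferential of $F$ is

$$\partial F(x)=\nabla f_1(x)+\partial G_{w(x)}(x),$$

and the fixed points of $T$ are exactly the critical points of $F$. We use the following result in Theorem 3.5 only.

**Theorem 2.1** ([2, Theorem 2.9], [5]). *Let $F$ be proper, l.s.c. and definable in an o-minimal structure. Suppose that, for some $\alpha,\beta>0$ and all $k$,*

- **C1** $F(x^{k+1})+\alpha\|x^{k+1}-x^k\|^2\le F(x^k)$,
- **C2** $\operatorname{dist}(0,\partial F(x^{k+1}))\le\beta\|x^{k+1}-x^k\|$,
- **C3** *some subsequence satisfies $x^{k_j}\to\bar x$ and $F(x^{k_j})\to F(\bar x)$.*

*Then $\{x^k\}$ has finite length and converges to the critical point $\bar x$.*

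From now on we assume $2\bar L\succeq L$. In the proofs we change variables by $\bar L^{1/2}$, so that $\bar L=I$ and $L\preceq2I$. Then $S=I-\nabla f_1$ is nonexpansive, $\phi=\|\cdot\|^2-f_1$ is convex with a 2-Lipschitz gradient, and

$$T(x)=\operatorname{prox}_{G_{w(x)}}(S(x)),\qquad S(x)=\nabla\phi(x)-x.$$

Rewriting a gradient step as a difference of convex functions in this way is standard; see [15].

Write $D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. If $\psi$ is convex with a $\Lambda$-Lipschitz gradient, then [12, Theorem 2.1.5]

$$\|\nabla\psi(y)-\nabla\psi(x)\|^2\le2\Lambda D_\psi(y,x). \tag{2.1}$$

**Lemma 2.2.** *Let $w,w'\ge0$, let $q$ be an $\varepsilon$-subgradient of $G_w$ at $p$, and let $p'=\operatorname{prox}_{G_{w'}}(p+q')$. Then*

$$\|p'-p\|^2\le\varepsilon+\langle q'-q,p'-p\rangle-\langle w'-w,g(p')-g(p)\rangle. \tag{2.2}$$

*If $g$ is $L_g$-Lipschitz on a set containing $p$ and $p'$, it follows that*

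$$\|p'-p\|\le\sqrt\varepsilon+\|q'-q\|+L_g\|w'-w\|. \tag{2.3}$$

*Proof.* We have $p+q'-p'\in\partial G_{w'}(p')$. Add

$$G_w(p')\ge G_w(p)+\langle q,p'-p\rangle-\varepsilon\quad\text{and}\quad G_{w'}(p)\ge G_{w'}(p')+\langle p+q'-p',p-p'\rangle$$

to obtain (2.2). Solving the resulting quadratic inequality gives (2.3). □

**Lemma 2.3.** *On each bounded set, $T$ is Lipschitz and $\operatorname{dist}(0,\partial F(T(x)))\le C\|T(x)-x\|$ for some $C$.*

*Proof.* Fix $p$, $q_0\in\partial f_2(p)$ and $\xi_i\in\partial g_i(p)$. Then $p=\operatorname{prox}_{G_w}(p+q_0+\sum w_i\xi_i)$ for every $w\ge0$. Since proximal maps are nonexpansive, $T$ is bounded on bounded sets. It is Lipschitz there by (2.3).

For $y=T(x)$, write $S(x)-y=q_0+\sum w_i(x)\xi_i$, now with $q_0\in\partial f_2(y)$ and $\xi_i\in\partial g_i(y)$. Then

$$S(x)-S(y)+\sum_i(w_i(y)-w_i(x))\xi_i\in\partial F(y).$$

This vector has norm at most $C\|y-x\|$, since the $\xi_i$ are bounded and $w$ is locally Lipschitz. □

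## 3. The algorithm on the boundary

Throughout this section, $2\bar L\succeq L$ and $\{x^k\}$ is a bounded sequence generated by (1.2). Boundedness is automatic for coercive $F$, by identity (3.2) below. Put

$$\Delta_k=F(x^k)-F(x^{k+1}),\qquad w^k=w(x^k),\qquad x^k_t=(1-t)x^k+tx^{k+1},\qquad \mu^k=x^k_{1/2}.$$

The decrease $\Delta_k$ no longer controls the step. It controls the failure of $T$ to be a reflection.

**Theorem 3.1.** *The numbers $\Delta_k$ are nonnegative and summable. There is a constant $C$ such that, for all $k$ and all $t\in[0,1]$,*

$$\|T(x^k_t)-x^k_{1-t}\|^2+\|w(x^k_t)-w^k\|^2\le C\Delta_k. \tag{3.1}$$

*Proof.* Write $x=x^k$, $y=x^{k+1}$, $w=w^k$, $\Delta=\Delta_k$ and $x_t=x^k_t$. Let

$$q=\nabla\phi(x)-x-y\in\partial G_w(y),\qquad D(p)=G_w(p)-G_w(y)-\langle q,p-y\rangle\ge0.$$

Since $\|x\|^2-\|y\|^2=\langle\nabla\phi(x)-q,x-y\rangle$, we have the identity

$$\Delta=D_\phi(y,x)+D(x)+D_{-h}(g(y),g(x)). \tag{3.2}$$

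All three terms are nonnegative. As $F$ is bounded below on bounded sets, $\sum\Delta_k<\infty$.

Put $g_t=(1-t)g(x)+tg(y)$. The functions $D_\phi(x_t,x)$, $D(x_t)$ and $D_{-h}(g_t,g(x))$ are convex in $t$ and vanish at one end of $[0,1]$. By (3.2), each is at most $\Delta$. If $\Lambda$ is the Lipschitz constant of $\nabla h$, then (2.1) gives

$$\|\nabla\phi(x_t)-\nabla\phi(x)\|\le2\sqrt\Delta,\qquad\|\nabla h(g_t)-w\|\le\sqrt{2\Lambda\Delta}.$$

The vector $j_t=g_t-g(x_t)$ is nonnegative. By convexity of $f_2$,

$$\langle w,j_t\rangle\le(1-t)G_w(x)+tG_w(y)-G_w(x_t)=(1-t)D(x)-D(x_t)\le\Delta.$$

With $\underline w=\inf_{i,k}w^k_i>0$, we obtain

$$\|j_t\|\le\Delta/\underline w,\qquad\|w(x_t)-w\|\le\sqrt{2\Lambda\Delta}+\Lambda\Delta/\underline w. \tag{3.3}$$

Finally, $q$ is a $\Delta$-subgradient of $G_w$ at $x_{1-t}$, because $D(x_{1-t})\le\Delta$. Since $x_t+x_{1-t}=x+y$,

$$S(x_t)=x_{1-t}+q+\nabla\phi(x_t)-\nabla\phi(x).$$

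Applying (2.3) with $p=x_{1-t}$ gives

$$\|T(x_t)-x_{1-t}\|\le3\sqrt\Delta+L_g\|w(x_t)-w\|.$$

The $\Delta_k$ are bounded, so (3.1) follows. □

The constant does not involve the gap $2\bar L-L$. Taking $t=1$ and $t=1/2$, and using the continuity of $T$, we obtain the following.

**Corollary 3.2.** *We have*

$$\sum_k\|x^{k+2}-x^k\|^2+\sum_k\|T(\mu^k)-\mu^k\|^2<\infty.$$

*Every cluster point $p$ of $\{x^k\}$ satisfies $T(T(p))=p$, and every cluster point of $\{\mu^k\}$ is critical. Moreover, $\min_{k<N}\|T(\mu^k)-\mu^k\|=O(N^{-1/2})$.*

**Remark 3.3.** Neither the metric condition nor the positivity of the weights can be dropped. Take $n=1$, $\bar L=1$ and $f_2=0$.

- Let $g=0$ and $L=l>2$. Let $f_1'(x)=lx$ for $x\ge0$ and $f_1'(x)=lx/(l-1)$ for $x<0$. Then $\{1,1-l\}$ is a cycle whose midpoint is not critical.
- Let $f_1=(x-1)^2$ and $g=|x|$, with $h'(1)>0$ and $h'=0$ on $[2,\infty)$. Then $\{4,-2\}$ is a cycle whose midpoint is not critical.

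We call a critical point $\bar\mu$ *nondegenerate* if there is $\kappa$ such that $\|x-\bar\mu\|\le\kappa\|c\|$ whenever $c\in\partial F(x)$ and $(x,c)$ is near $(\bar\mu,0)$. This does not isolate the cycles centered at $\bar\mu$, as $f_1=x^2$ shows.

**Theorem 3.4.**

*(i) If $\{\mu^k\}$ has a nondegenerate cluster point $\bar\mu$, then $x^{2k}\to p$ and $x^{2k+1}\to p'$, where $T(p)=p'$, $T(p')=p$ and $p+p'=2\bar\mu$.*

*(ii) For almost every $c_0\in\mathbb R^n$, all critical points of $F-\langle c_0,\cdot\rangle$ are nondegenerate. Hence, after $f_1$ is replaced by $f_1-\langle c_0,\cdot\rangle$, the conclusion of (i) holds for every bounded sequence.*

*Proof.* (i) Since $\mu^{k+1}-\mu^k=\frac12(x^{k+2}-x^k)\to0$, the cluster set of $\{\mu^k\}$ is connected. It consists of critical points, among which $\bar\mu$ is isolated. Thus $\mu^k\to\bar\mu$.

By Lemma 2.3 and nondegeneracy, $\|T(\mu^k)-\bar\mu\|\le C\|T(\mu^k)-\mu^k\|$ for large $k$. With $\bar w=w(\bar\mu)$, estimate (3.1) then gives

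$$\sum_k\|\mu^k-\bar\mu\|^2+\sum_k\|w^k-\bar w\|^2<\infty. \tag{3.4}$$

Let $p$ be a cluster point of $\{x^{2k}\}$ and let $p'=T(p)$. Put $j^k=\frac12(g(x^k)+g(x^{k+1}))-g(\mu^k)$, so that $\|j^k\|\le\Delta_k/\underline w$ by (3.3). Passing to the limit along the subsequence yields

$$T(p')=p,\qquad p+p'=2\bar\mu,\qquad w(p)=w(p')=\bar w,\qquad g(p)+g(p')=2g(\bar\mu).$$

Let $p^k$ equal $p$ for even $k$ and $p'$ for odd $k$, and set $e_k=\|x^k-p^k\|$. Apply (2.2) to $p^{k+1}$ and $x^{k+1}$ with $\varepsilon=0$. As $S$ is nonexpansive,

$$e_{k+1}^2\le e_k^2-2\langle w^k-\bar w,\ g(x^{k+1})-g(p^{k+1})\rangle.$$

Now substitute

$$g(x^{k+1})-g(p^{k+1})=-\big(g(x^k)-g(p^k)\big)+2\big(g(\mu^k)-g(\bar\mu)+j^k\big).$$

Concavity of $h$ gives $\langle w^k-\bar w,g(x^k)-g(p^k)\rangle\le0$. Therefore

$$e_{k+1}^2\le e_k^2+4\|w^k-\bar w\|\,\|g(\mu^k)-g(\bar\mu)+j^k\|.$$

The last term is summable by (3.4), so $e_k$ converges. A subsequence tends to zero, and hence $e_k\to0$.

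(ii) We use the Minty parametrization, in the spirit of [8]. Fix an open ball. For $x,x'$ in it, $c\in\partial F(x)$ and $c'\in\partial F(x')$, the subgradient inequalities give

$$\langle c-c',x-x'\rangle\ge\langle w(x)-w(x'),g(x)-g(x')\rangle\ge-\sigma\|x-x'\|^2$$

for some $\sigma\geq0$. Thus $x$ is a 1-Lipschitz function of $\pi=c+(\sigma+1)x$. Extend it to a Lipschitz map $\Xi:\mathbb R^n\to\mathbb R^n$ and put $\Theta(\pi)=\pi-(\sigma+1)\Xi(\pi)$, so that $c=\Theta(\pi)$.

By Rademacher's theorem and the area formula, for almost every $c_0$ the map $\Theta$ has an invertible derivative at every point of $\Theta^{-1}(c_0)$. Suppose that $c_0\in\partial F(\bar\mu)$ with $\bar\mu$ in the ball, and let $\bar\pi=c_0+(\sigma+1)\bar\mu$. Then

$$\|x-\bar\mu\|\le\|\pi-\bar\pi\|\le\kappa\|c-c_0\|$$

for $(x,c)$ in the graph of $\partial F$ near $(\bar\mu,c_0)$. Countably many balls cover $\mathbb R^n$, which proves the claim. □

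The penalty itself can also suppress the oscillation.

**Theorem 3.5.** *Suppose that $F$ is definable, that each $g_i(x)$ equals $\|B_ix\|$ or $\|B_ix\|^2$ for a matrix $B_i$, and that $h$ is strongly concave on bounded subsets of $\mathbb R^m_+$. If*

$$\ker(2\bar L-L)\cap\bigcap_i\ker B_i=\{0\},$$

*then $\{x^k\}$ has finite length and converges to a critical point.*

*Proof.* We use the notation of (3.2). Write $q=q_0+\sum w_i\xi_i$ with $q_0\in\partial f_2(y)$ and $\xi_i\in\partial g_i(y)$, and let $D_i=g_i(x)-g_i(y)-\langle\xi_i,x-y\rangle$. For some $c>0$,

$$\Delta\ge\tfrac12\|y-x\|^2_{2\bar L-L}+\underline w\sum_iD_i+c\|g(y)-g(x)\|^2.$$

For a squared norm, $\|B_i(x-y)\|^2=D_i$. For a norm,

$$\|B_i(x-y)\|^2=(g_i(x)-g_i(y))^2+2g_i(y)D_i.$$

The kernel condition now gives C1, and Lemma 2.3 gives C2. The vectors $q_0$ are bounded along the sequence, and $f_2(y)\le f_2(\bar x)+\langle q_0,y-\bar x\rangle$ for any cluster point $\bar x$. Together with lower semicontinuity this gives C3. Theorem 2.1 applies. □

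In particular, the kernel condition always holds for the log-sum penalty on all coordinates.

## 4. A counterexample

Identify $\mathbb R^6$ with $\mathbb C^3$, write $x=(u,z,v)$, and let $\Sigma=\{|u|=1,\ z=v=0\}$.

**Theorem 4.1.** *For each integer $r\ge1$ there are a rational function $\Phi$ without poles on $\mathbb R^6$ and a nonempty open set $U$ with the following properties.*

*(i) $\Phi$ is coercive, its set of minimizers is $\Sigma$, and $\nabla\Phi$ is globally 2-Lipschitz.*

*(ii) For $x^0\in U$, the sequence $x^{k+1}=x^k-\nabla\Phi(x^k)$ satisfies $\Phi(x^k)\downarrow\min\Phi$ and $x^{k+1}-x^k\to0$. Each of $\{x^{2k}\}$, $\{x^{2k+1}\}$ and $\{\mu^k\}$ has cluster set $\Sigma$. Moreover, for some $c>0$ and all $k\ge1$,*

$$\|\nabla\Phi(\mu^k)\|\ge c\,k^{-\frac12-\frac1{2r+1}}.$$

*(iii) These sequences are generated by GPL-IRL1, with $\bar L=I$ and $L=\operatorname{diag}(I_4,2I_2)$, on a coercive definable problem (1.1). Its term $f_1$ is strongly convex, $f_2=0$, and its penalty is a log-sum penalty on four coordinates. Near $\Sigma$ one has $F=\Phi$ and $T=I-\nabla\Phi$, and $\Sigma$ is the set of minimizers of $F$.*

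For $2\bar L\succ L$ and definable $F$, finite length gives a best residual of order $o(1/N)$ among the first $N$ iterates. Since $r$ is arbitrary, Theorem 4.1 shows that on the boundary no exponent above $1/2$ holds in Corollary 3.2 for all definable problems in $\mathbb R^6$.

Put $a=|u|^2$, $b=|z|^2$, $s=|v|^2$ and $\ell=\operatorname{Im}(uzv)$. Define

$$\Gamma_N(t)=\frac{t^N}{(1+t)^{N-1}},\qquad K(a,b,s)=\frac1{(1-s+s^2)\,(1+(a-1)^2+b^2)^2},$$

$$\Phi=s-\gamma\Gamma_{2r+3}(s)+\epsilon\left[\frac{(a-1)^2}{1+a}+\frac{\Gamma_{2r+2}(b)}{4(r+1)}-\frac{K\ell^2}4\right]. \tag{4.1}$$

In the sequences below, $v$ nearly changes sign at each step. The last term of (4.1) then rotates $u$ at a rate proportional to $\sin 2\arg(uzv)$. The slow decay of $z$ keeps this rate from becoming summable.

Write $y=(u,z)\in\mathbb R^4$.

**Lemma 4.2.** *There are $\gamma,\epsilon\in(0,1/4)$ such that $\Phi\ge0$ is coercive and vanishes exactly on $\Sigma$, and such that at every point and for every $\xi=(\eta,\nu)\in\mathbb R^4\times\mathbb R^2$,*

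$$\|\nu\|^2-\tfrac1{100}\|\eta\|^2\le\langle\nabla^2\Phi\,\xi,\xi\rangle\le2\|\nu\|^2+\tfrac1{100}\|\eta\|^2. \tag{4.2}$$

*Proof.* Write $J=K\ell^2=\chi\theta^2$, where

$$\chi(v)=\frac1{1-s+s^2},\qquad\theta=\langle e(y),v\rangle,\qquad e(y)=\frac{i\,\overline{uz}}{1+(a-1)^2+b^2}.$$

The maps $e(y)$ and $\chi(v)vv^T$ are bounded together with their first two derivatives. So $J$ has a bounded Hessian and $0\le J\le Cs$. The other terms of (4.1) also have bounded Hessians.

On $[0,\infty)$, the function $\Gamma=\Gamma_{2r+3}$ is convex and strictly increasing, with $\Gamma(t)\le t$. Hence the Hessian of $v\mapsto\Gamma(|v|^2)$ is at least $2\Gamma'(s)I$. Fix $\gamma$ so that $\gamma$ times this Hessian is at most $I/2$. For small $\epsilon$, the lower bound in (4.2) and the claims about the values of $\Phi$ follow.

For the upper bound, let primes denote derivatives in the direction $\xi$. Completing a square gives

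$$J''=2\chi\theta'^2+4\chi'\theta\theta'+\chi''\theta^2+2\chi\theta\theta''\ge\big(\chi''-2\chi'^2/\chi\big)\theta^2+2\chi\theta\theta''.$$

At $v=0$, the bracket equals $2\|\nu\|^2$. Hence it is at least $\|\nu\|^2$ on some disc $|v|\le\rho$. On this disc $\theta$ is bounded and $|\theta''|\le C(\|\eta\|^2+\|\eta\|\|\nu\|)$, uniformly in $y$. Therefore

$$J''\ge\theta^2\|\nu\|^2-C|\theta|\,\|\eta\|\|\nu\|-C\|\eta\|^2\ge-C'\|\eta\|^2.$$

This proves the upper bound for $|v|\le\rho$ and small $\epsilon$. For $|v|\ge\rho$,

$$\langle\nabla^2\Phi\,\xi,\xi\rangle\le\big(2-2\gamma\Gamma'(\rho^2)\big)\|\nu\|^2+C\epsilon\|\xi\|^2,$$

and a small $\epsilon$ again suffices. □

We fix these $\gamma$ and $\epsilon$. A superscript $+$ denotes the value at $x-\nabla\Phi(x)$. Constants in $O(\cdot)$ and $\asymp$ may depend on $r,\gamma,\epsilon$.

**Lemma 4.3.** *For every sufficiently small $s_0>0$ there is a nonempty open set $U\subset\{0<s<s_0\}$, invariant under $x\mapsto x^+$, on which*

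$$|a-1|<s^{2r+1},\qquad b\asymp s,\qquad s-s^+\asymp s^{2r+2},\qquad\arg(u^+/u)\asymp s^{r+2},\qquad|v+v^+|\asymp s^{r+3/2}.$$

*Proof.* **Step 1: the exact update.** Let $\delta$ be the argument of $uzv$ modulo $\pi$, and put

$$\zeta=\tfrac\epsilon2K\ell\,i\,\overline{uzv}=\tfrac\epsilon2K\,abs\,\sin\delta\,(\sin\delta+i\cos\delta).$$

Since $\nabla_u\ell=i\,\overline{zv}$, and likewise for $z$ and $v$,

$$u^+=u\Big(1+\rho_u+\frac\zeta a\Big),\qquad z^+=z\Big(1+\rho_z+\frac\zeta b\Big),\qquad v^+=-v\Big(1+\rho_v-\frac\zeta s\Big). \tag{4.3}$$

Here the real numbers $\rho_u,\rho_z,\rho_v$ are

$$\rho_u=-2\epsilon\frac{(a-1)(a+3)}{(a+1)^2}+\frac\epsilon2K_a\ell^2,\qquad\rho_z=-\frac{\epsilon\,\Gamma_{2r+2}'(b)}{2(r+1)}+\frac\epsilon2K_b\ell^2,$$

$$\rho_v=-2\gamma\Gamma_{2r+3}'(s)-\frac\epsilon2K_s\ell^2.$$

Note also that $2\operatorname{Re}\zeta=\epsilon K\ell^2$ and $|\zeta|^2=\frac{\epsilon^2}4K^2abs\,\ell^2$.

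**Step 2: expansions.** Put $\tau=s^r\le s$ and $d=s-b+bs$. Thus $b=b_0(1-d/s)$, where $b_0=s/(1-s)$. We work with small $s>0$ in the region

$$|a-1|\le s\tau^2,\qquad\tau/2\le\delta\le2\tau,\qquad|d|\le3s\tau. \tag{4.4}$$

There $b=s(1+O(s))$, $\ell^2=bs\delta^2(1+O(\tau^2))$ and $\operatorname{Im}\zeta\asymp s^2\tau$. All three $\rho$'s are $O(s\tau^2)$. Taking squared moduli in (4.3) gives

$$a^+-1=(1-4\epsilon)(a-1)+O(s^2\tau^2), \tag{4.5}$$

$$b^+-b=\epsilon\,bs\delta^2R_1-\tfrac{\epsilon}{r+1}\,b\,\Gamma_{2r+2}'(b)+O(s^2\tau^4),$$

$$s^+-s=-\epsilon\,bs\delta^2R_2-4\gamma s\,\Gamma_{2r+3}'(s)+O(s^2\tau^4), \tag{4.6}$$

where $R_1=K+bK_b+\frac\epsilon4K^2s$ and $R_2=K+sK_s-\frac\epsilon4K^2b$ are evaluated at $a=1$. Consequently,

$$d^+-d=\epsilon\big[Q(b,s)-bs\delta^2R(b,s)\big]+O(s^2\tau^4), \tag{4.7}$$

with

$$R=(1-s)R_1+(1+b)R_2,\qquad Q=\tfrac{1-s}{r+1}\,b\,\Gamma_{2r+2}'(b)-\tfrac{4\gamma}\epsilon(1+b)\,s\,\Gamma_{2r+3}'(s).$$

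These functions are analytic near the origin. We have $R(0,0)=2$, and $Q$ is $2b^{2r+2}$ plus terms of higher total degree.

Each bracket in (4.3) has real part $1+O(s\tau^2)$ and imaginary part $O(s\tau)$. Taking arguments gives

$$\delta^+-\delta=\tfrac\epsilon2K\sin\delta\cos\delta\,(bs+as-ab)+O(s^2\tau^3).$$

Let $K_0,Q_0,R_0$ be the values of $K,Q,R$ at $a=1$ and $b=b_0$, regarded as functions of $s$. Since $bs+as-ab=d+O(s^2\tau^2)$ and $K=K_0+O(s\tau)$,

$$\log\delta^+-\log\delta=\tfrac\epsilon2K_0d+O(s^2\tau^2). \tag{4.8}$$

**Step 3: rescaling.** Define

$$\delta_0=\sqrt{\frac{Q_0}{b_0sR_0}},\qquad d_0=\sqrt{\frac{2Q_0}{K_0}},\qquad\omega=\frac\epsilon2K_0d_0=\frac{\epsilon Q_0}{d_0}.$$

These equal $s^r$, $2s^{r+1}$ and $\epsilon s^{r+1}$, respectively, times analytic functions of $s$ with value 1 at 0. Put

$$X=\log(\delta/\delta_0),\qquad Y=d/d_0,\qquad E=e^{2X}-1.$$

For small $s$, the conditions $|E|<1/10$ and $|Y|<1$ imply the last two conditions in (4.4). We assume them from now on. By (4.6),

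$$(s^+-s)/s=-\omega\tau\,(1+E+O(s)). \tag{4.9}$$

Thus $\log\delta_0$ and $\log d_0$ change by $r$ and $r+1$ times an expression of this form.

Since $d/s=2\tau Y+O(s\tau)$, expansion in $b$ about $b_0$ gives

$$Q=Q_0\big[1-(4r+4)\tau Y+O(s\tau)\big],\qquad bs\delta^2R=Q_0(1+E)\big[1-2\tau Y+O(s\tau)\big].$$

Substituting into (4.7) and (4.8), and using (4.9), we obtain

$$\begin{aligned}X^+-X&=\omega\big[Y+r\tau(1+E)+O(s\tau)\big],\\ Y^+-Y&=\omega\big[-E+\tau Y\big((r+3)E-3r-1\big)+O(s\tau)\big].\end{aligned} \tag{4.10}$$

**Step 4: an invariant region.** The leading part of (4.10) is the oscillator of [7], with energy $H=\frac12Y^2+\frac12E-X$. This function is strictly convex and coercive in $(X,Y)$, with minimum 0 at the origin. We correct it to

$$W=H+\tau Y\big(r+(r+\tfrac14)E\big).$$

We have $H_X=E$, $H_Y=Y$, $\omega^2=O(\omega\tau s)$ and $\tau^+-\tau=O(\omega\tau s)$. Hence (4.10) gives

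$$H^+-H=\omega\tau\Big[rE(1+E)+Y^2\big((r+3)E-3r-1\big)+O(s)\Big],$$

$$(W-H)^+-(W-H)=\omega\tau\Big[(2r+\tfrac12)(1+E)Y^2-rE-(r+\tfrac14)E^2+O(s)\Big].$$

Adding these and using $|E|<1/10$,

$$\begin{aligned}W^+-W&=\omega\tau\Big[-\tfrac14E^2-\big(r+\tfrac12-(3r+\tfrac72)E\big)Y^2+O(s)\Big]\\&\le\omega\tau\Big[-\tfrac14(E^2+Y^2)+O(s)\Big].\end{aligned} \tag{4.11}$$

Choose $\kappa>0$ so that $H\le2\kappa$ implies $|E|<1/10$ and $|Y|<1$. Let

$$U=\{0<s<s_0,\ \ |a-1|<s\tau^2,\ \ |E|<\tfrac1{10},\ \ |Y|<1,\ \ W<\kappa\}.$$

This set is open, and it contains points with $a=1$ and $X=Y=0$.

For small $s_0$, the first two conditions are preserved by (4.9) and (4.5). Since $H^+\le W+O(\tau)<2\kappa$, the next two are preserved as well. If $H\le\kappa/2$, then $W^+\le\kappa/2+O(\tau)<\kappa$. If $H>\kappa/2$, then $E^2+Y^2$ is bounded below by a positive constant, and (4.11) gives $W^+<W$. So $U$ is invariant.

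The stated estimates follow from (4.9), (4.3) and $\operatorname{Im}\zeta\asymp s^2\tau$. In particular, $v+v^+=v(\zeta/s-\rho_v)$ has modulus $\asymp s^{3/2}\tau$. □

*Proof of Theorem 4.1.* Part (i) follows from Lemma 4.2.

(ii) Lemma 4.3 gives $s_{k+1}^{-(2r+1)}-s_k^{-(2r+1)}\asymp1$, so $s_k\asymp k^{-1/(2r+1)}$. Thus $\operatorname{dist}(x^k,\Sigma)\to0$, and hence $\Phi(x^k)\to0$ and $\nabla\Phi(x^k)\to0$. The values are monotone by the descent lemma.

The increments of $\arg u^k$ are positive and of order $k^{-(r+2)/(2r+1)}$. They tend to zero and are not summable, because $r\ge1$. So every point of $\Sigma$ is a cluster point of $\{x^k\}$. Since the steps vanish, the even terms, the odd terms and the midpoints have the same cluster set.

The function $\Phi$ is even in $v$, and by (4.2) it is 1-strongly convex in $v$. Hence $\|\nabla\Phi(u,z,v)\|\ge|v|$, and

$$\|\nabla\Phi(\mu^k)\|\ge\tfrac12|v^k+v^{k+1}|\asymp s_k^{r+3/2}\asymp k^{-\frac12-\frac1{2r+1}}.$$

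(iii) Let $\psi$ be the $C^2$ function that equals $\frac12\log(1+t)$ on $[0,4]$ and is quadratic on each remaining half-line. Then $-\frac12\le\psi''\le-\frac1{50}$ and $\psi(t)\le\frac12\log(1+|t|)$. Define

$$f_1(x)=\Phi(x)-\sum_{i=1}^4\psi(y_i+2),\qquad g_i(x)=|y_i+2|,\qquad h(t)=\frac12\sum_{i=1}^4\log(1+t_i)\quad(t\ge0).$$

By (4.2), $\frac1{100}I\preceq\nabla^2f_1\preceq L$. Also $F\ge\Phi$, with equality when all $|y_i|\le2$. So $F$ is coercive, it is definable in the log-exp structure, and its minimizers form $\Sigma$.

For $x$ near $\Sigma$, the first four coordinates of both $x$ and $x-\nabla\Phi(x)$ lie in $(-2,2)$. Thus $w_i(x)=\psi'(y_i+2)$, and $x-\nabla\Phi(x)$ satisfies the optimality condition of (1.2). Taking $s_0$ small completes the proof. □

**Remark 4.4.** After a translation, this problem satisfies every hypothesis of Theorem 3.5 except the kernel condition. It can also be realized with the two-block metric of Section 1. Replace $v$ by $(v_1-v_2)/\sqrt2$, with $v_1,v_2\in\mathbb R^2$, and take

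$$L=\operatorname{diag}\left(I_4,\begin{bmatrix}I_2&-I_2\\-I_2&I_2\end{bmatrix}\right).$$

For the blocks $(y,v_1)$ and $v_2$, the block-diagonal part of $L$ is $I$. The sum $v_1+v_2$ stays constant, and the other variables evolve as above.

## 5. Conclusion

We studied GPL-IRL1 under $2\bar L\succeq L$, for smooth, concave, strictly increasing outer penalties. Bounded sequences are asymptotically two-periodic with asymptotically critical midpoints, and their even and odd subsequences converge for almost every linear perturbation. The KL convergence theorem does not extend to the boundary, even for gradient descent on a rational function with vanishing steps. We do not know the smallest dimension in which this failure occurs, or whether it can occur for quadratic $f_1$ with a separable definable penalty.
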